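\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\LARGE\bf Global Stabilization of ADT Switched Linear Systems with Saturating Actuators: Exact Conditions and Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a switched linear system with saturating actuators, a measured mode and average dwell-time (ADT) switching can be globally stabilized by output feedback. For finite-dimensional hybrid controllers that are differentiable at the origin, global asymptotic and local exponential stabilization is possible if and only if the unsaturated plant has a linear stabilizer and no admissible periodic switching signal makes the open loop exponentially unstable. An explicit anti-windup compensator of plant order then turns any linear stabilizer into a global one. In dimension $n$, the state peak and settling time from a ball of large radius $r$ are $O(r^{2^{n-1}})$, and in the worst case no causal controller improves this exponent. When only the periodic condition fails, the null controllable region is a cylinder over a bounded convex set. For controllable and observable modes with imaginary poles, global stabilizability is decided by a finite Lie-algebraic test. Finally, for stabilizable and detectable modes without open right half-plane poles, an ADT of order $r^{\nu^{N_0}}$ suffices to stabilize a ball of radius $r\ge1$. Here $\nu\ge 1$ bounds the Jordan blocks on the imaginary axis and $N_0$ is the chatter bound. This exponent is also optimal in the worst case.
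\end{abstract}

\section{Introduction}

Switched linear systems model plants that move abruptly among finitely many operating modes. When the environment imposes the switching, its speed is commonly described by an average dwell time (ADT) \cite{HM}. Without input constraints, slow switching is harmless: if every mode is stabilizable and detectable, mode-dependent output feedback gives global stability for all sufficiently large ADT. Controller-state resets make the design convex \cite{YW}, and converse results are available for stability and for stabilization \cite{DT,ADG}.

Actuator saturation is equally well understood for a single linear time-invariant (LTI) plant. By the theorem of Sussmann, Sontag and Yang \cite{SSY}, bounded output feedback can stabilize the plant globally exactly when it is stabilizable, detectable and free of open right half-plane poles. Related constructions include nested saturations \cite{Teel}, semi-global low-gain feedback \cite{LS} and anti-windup compensation \cite{TK,ZT}. Low-gain feedback has been extended to periodic plants \cite{Zhou}. For an exponentially unstable LTI plant, the null controllable region is a cylinder over a bounded convex set \cite{HL}.

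When switching and saturation occur together, the available designs rest on sufficient conditions \cite{ZY,DW}. Most recently, Wu and Yuan \cite{WY} proposed linear matrix inequalities (LMIs) for an output-feedback controller with a deadzone loop and resets. Their design concerns an intersection of ellipsoids and a prescribed disturbance energy. It leaves open when these restrictions belong to the plant and when they belong to the method. To our knowledge, no counterpart of the Sussmann--Sontag--Yang theorem has been obtained for switched plants. Applying that theorem mode by mode does not give one: Section~\ref{sec:ex} exhibits two double integrators that cannot be globally stabilized under any finite ADT.

The objective of this paper is to supply this counterpart and to quantify it. The controller is assumed to know the current mode, but not future switching times. There are three contributions.

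First, Theorem~\ref{thm:main} gives a necessary and sufficient condition for global output-feedback stabilization by finite-dimensional hybrid controllers that are differentiable at the origin. The unsaturated plant must have a linear stabilizer, and the open loop must not be exponentially unstable under any admissible periodic signal. The same condition characterizes when the architecture of \cite{WY}, with the controller order left free, can handle every bounded set of initial states and every disturbance energy. The construction is explicit. Its bounds on peaking, settling time and $\cL_2$ gain have exponents that are optimal in the worst case. These exponents can be exponential in the plant order.

Second, Theorem~\ref{thm:cyl} treats exponentially unstable plants that have a linear stabilizer. It identifies the directions in which the null controllable region is unbounded and reduces the region to that of a quotient plant.

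Third, the role of slow switching is determined for two classes of plants. For controllable and observable modes with imaginary poles, global stabilization is possible for every ADT or for none, according to a finite algebraic test (Theorem~\ref{thm:lie}). For stabilizable and detectable modes without open right half-plane poles, slow switching always gives semi-global stabilization. Theorem~\ref{thm:slow} finds the worst-case exponent of the dwell time required. This exponent depends on the chatter bound, a parameter absent from the usual unconstrained ADT condition.

The compensator used here has the internal-model structure of \cite{ZKM,TK}. In the model-recovery designs \cite{TK,ZT}, the model state is stabilized through the plant input. Here it is damped directly, in every coordinate, by a small bounded leakage term, and the linear loop absorbs the resulting mismatch. This avoids any need for a canonical form of the input matrices common to all modes.

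We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|\cdot\|_q$ for the norm of $\cL_q[0,\infty)$. The standard basis vectors are $e_j$, and ${\it He}\{X\}=X+X^T$. The letters $c$ and $\alpha$ denote positive constants that may change from line to line. They never depend on the switching signal, the initial state or the disturbance.

Section~\ref{sec:pre} collects three lemmas. Section~\ref{sec:main} states the problem and proves the theorems. Section~\ref{sec:ex} gives examples that establish optimality, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

A switching signal $\sigma:[0,\infty)\to\{1,\dots,N\}$ is piecewise constant and right-continuous, with switching times $0<t_1<t_2<\cdots$. Given an integer $N_0\ge1$ and $\tau_a>0$, the signal is \emph{admissible} if
\begin{equation}\label{adt}
q-l+1\le N_0+\frac{t_q-t_l}{\tau_a}\qquad\text{for all } l\le q .
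\end{equation}
This is the usual ADT condition. The class $\cS=\cS(N_0,\tau_a)$ of admissible signals is invariant under forward time shifts. It contains every signal whose switching times are at least $\tau_a$ apart.

Let $\Phi_\sigma(t,\tau)$ be the transition matrix of $\dot x=A_\sigma x$, where $A_i\in\R^{n\times n}$. The central open-loop condition is the following.
\begin{description}
\item[(P)] For every periodic $\sigma\in\cS$, with period $T$, the spectral radius of $\Phi_\sigma(T,0)$ is at most one.
\end{description}
Constant signals count as periodic.

Put $h=N_0\tau_a$. A \emph{padded segment} is the restriction of an admissible signal to an interval $[0,T)$, $T\ge h$, with no switching time in $(0,h)\cup(T-h,T)$. Every concatenation of padded segments is admissible. To see this, group its switching times: those inside one segment form a group, and each junction forms a group by itself. Each group satisfies \eqref{adt}, and different groups are at least $h$ apart. Each gap between groups therefore contributes at least $N_0$ to the right side of \eqref{adt}, which pays for the next group.

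The transition matrices of padded segments thus form a semigroup $\cG$ with the following properties.
\begin{description}
\item[(G1)] Each $G\in\cG$ is the one-period transition matrix of an admissible periodic signal.
\item[(G2)] For $\sigma\in\cS$ and $t>\tau$, we have $\Phi_\sigma(t,\tau)=e^{-A_jh}Ge^{-A_ih}$ for some modes $i,j$ and some $G\in\cG$.
\item[(G3)] The linear span $\cA$ of $\cG$ is an algebra containing $I$ and all $A_i$.
\end{description}
For (G2), prolong the first and last modes by $h$. For (G3), note that $e^{A_it}\in\cA$ for $t\ge h$, and hence for all $t$ by analyticity.

The first lemma adapts to ADT signals a classical principle: irreducible families at the stability boundary have bounded products \cite{BW,Wirth,CMS}. The trace argument in its proof goes back to Burnside; see \cite{RR}.

\begin{lemma}\label{lem:tri}
Condition {\rm(P)} holds if and only if, in suitable coordinates, all $A_i$ are block upper triangular with $d\le n$ diagonal blocks $A_i^{kk}$ whose transition matrices satisfy, for some $M\ge1$,
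\begin{equation}\label{blocks}
\|\Phi^k_\sigma(t,\tau)\|\le M\qquad(\sigma\in\cS,\ t\ge\tau\ge0,\ 1\le k\le d).
\end{equation}
In that case $\|\Phi_\sigma(t,\tau)\|\le c(1+t-\tau)^{d-1}$.
\end{lemma}

\begin{proof}
If \eqref{blocks} holds, variation of constants, applied from the last block upward, gives the polynomial bound. That bound implies (P).

Conversely, assume (P). A maximal chain of common invariant subspaces gives a triangular form in which each family of diagonal blocks is irreducible, that is, has no nonzero proper common invariant subspace. Each such family inherits (P). It therefore suffices to prove boundedness when $\{A_i\}$ is irreducible.

We claim that the form $\tr(XY)$ is nondegenerate on $\cA$. Suppose that $0\ne X\in\cA$ and $\tr(XY)=0$ for all $Y\in\cA$. Choose $a$ with $Xa\neq0$. By (G3) and irreducibility, $\cA Xa$ is the whole space, so $YXa=a$ for some $Y\in\cA$. But $\tr((YX)^l)=\tr(X(YX)^{l-1}Y)=0$ for all $l\ge1$. Hence $YX$ is nilpotent, a contradiction.

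Choose a basis $\{G_l\}$ of $\cA$ from $\cG$. By the claim, $X\mapsto\max_l|\tr(XG_l)|$ is a norm on $\cA$. By (P) and (G1), this norm is at most $n$ on $\cG$. Thus $\cG$ is bounded, and (G2) gives \eqref{blocks}.
\end{proof}

The next lemma describes the effect of a bounded leakage on one diagonal block.

\begin{lemma}\label{lem:leak}
Suppose the forward transition matrices of $\dot\zeta=F(t)\zeta$ have norm at most $M$. Let $\varepsilon>0$, $\rho\ge1$, $v\in\cL_1$, and
\[
\dot\zeta=F(t)\zeta-\frac{\varepsilon\zeta}{\max\{\rho,|\zeta|\}}+v,\qquad m=|\zeta(0)|+\|v\|_1 .
\]
Then $\zeta(t)\to0$, and
\[
\|\zeta\|_\infty\le Mm,\qquad
\|\zeta\|_1\le\frac{Mm}{\varepsilon}\max\{\rho,Mm\},\qquad
\int_0^\infty\min\{1,|\zeta|/\rho\}\,dt\le\frac{Mm}{\varepsilon}.
\]
\end{lemma}

\begin{proof}
Put $a(t)=\varepsilon/\max\{\rho,|\zeta(t)|\}$. Since $a$ is scalar, variation of constants gives $|\zeta|\le\psi$, where
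\[
\dot\psi=-a\psi+M|v|,\qquad\psi(0)=M|\zeta(0)|.
\]
Integration yields $\psi\le Mm$ and $\int_0^\infty a\psi\,dt\le Mm$. The remaining two bounds follow from $a\ge\varepsilon/\max\{\rho,Mm\}$ and $a\psi\ge\varepsilon\min\{1,|\zeta|/\rho\}$. Finally, $\psi$ and $\dot\psi$ are integrable, so $\psi\to0$.
\end{proof}

For a single mode a faster leakage is available. The construction below is a version of Korobov's controllability function \cite{Kor}. It is needed only for Theorem~\ref{thm:slow}.

\begin{lemma}\label{lem:kor}
Let $A$ have no eigenvalue in the open right half-plane, and let its Jordan blocks on the imaginary axis have size at most $\nu$, where $\nu\ge1$. For each $\varepsilon>0$ there is a locally Lipschitz map $\phi$ with $|\phi|\le\varepsilon$ and the following properties.
\begin{enumerate}
\item Near the origin, $\phi(\xi)=\Lambda\xi$ with $A-\Lambda$ Hurwitz.
\item For each $\delta>0$ there is $c\ge1$ such that the following holds. If $\rho\ge1$, $|\xi(0)|\le\rho$, $\|v\|_1\le\rho$ and $v(t)=0$ for $t\ge\rho$, then the solution of $\dot\xi=A\xi-\phi(\xi)+v$ satisfies
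\[
|\xi(t)|\le c\rho^\nu\quad(t\ge0),\qquad|\xi(t)|\le\delta\quad(t\ge c\rho).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Work in Jordan coordinates and take $\phi=0$ on the Hurwitz part, where the claims are immediate. Every other block has the form $\dot\zeta=({\rm i}\omega I+J)\zeta-\phi(\zeta)+v$. Here $J$ is the upper shift of size $\ell\le\nu$, and $\zeta\in\mathbb C^\ell$, or $\zeta\in\R^\ell$ if $\omega=0$. Put
\[
H={\rm diag}(\ell,\dots,1),\quad b(t)=e^{-Jt}e_\ell,\quad
X=\int_0^1(1-t)bb^Tdt,\quad W=\int_0^1bb^Tdt .
\]
Both $X$ and $W$ are positive definite. Since $\dot b=-Jb$ and $t\dot b=(H-I)b$, integration by parts gives ${\it He}\{HX\}=W$ and ${\it He}\{JX\}=e_\ell e_\ell^T-W$. With $P=X^{-1}$, $Q=PWP>0$ and $K=\frac12e_\ell e_\ell^TP$, these identities become
\begin{equation}\label{PQ}
{\it He}\{PH\}=Q,\qquad{\it He}\{P(J-K)\}=-Q .
\end{equation}

Write $|\zeta|_P^2=\zeta^*P\zeta$. Fix $\kappa>0$, and let $\theta(\zeta)$ be the least $\theta\ge1$ with $|\theta^{-H}\zeta|_P\le\kappa$. By \eqref{PQ}, $|\theta^{-H}\zeta|_P^2$ has a negative $\theta$-derivative for $\zeta\ne0$. Hence $\theta(\cdot)$ is locally Lipschitz. Also $\theta\le c(1+|\zeta|)$ and $|\zeta|\le c\theta^\ell$. Set $\hat\zeta=\theta^{-H}\zeta$ and $\phi=K\hat\zeta$. Taking $\kappa$ small makes $\phi$ uniformly small. Where $\theta=1$, the map $\phi$ is linear, and \eqref{PQ} proves the first claim.

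Where $\theta>1$, we have $|\hat\zeta|_P=\kappa$ and
\[
\dot{\hat\zeta}={\rm i}\omega\hat\zeta+\theta^{-1}(J-K-\dot\theta H)\hat\zeta+\theta^{-H}v .
\]
Differentiating $|\hat\zeta|_P^2$ gives $(1+\dot\theta)\hat\zeta^*Q\hat\zeta=2\,{\rm Re}\,\hat\zeta^*P\theta^{I-H}v$. Thus $\dot\theta\le-1+c|v|$. It follows that $\theta\le c\rho$ at all times, which bounds the peak. After time $\rho$, $\theta$ decreases at unit rate until it equals one. The ellipsoid $\{\theta=1\}$ is then invariant, and the state decays exponentially inside it.
\end{proof}

\section{Hybrid Control Synthesis}\label{sec:main}

\subsection{Problem statement}

Consider the plant of \cite{WY},
\begin{equation}\label{plant}
\begin{aligned}
\dot x&=A_\sigma x+B_{1,\sigma}w+B_{2,\sigma}\sat(u),\\
z&=C_{1,\sigma}x+D_{11,\sigma}w+D_{12,\sigma}\sat(u),\\
y&=C_{2,\sigma}x+D_{21,\sigma}w,
\end{aligned}
\end{equation}
with state $x\in\R^n$, input $u$, disturbance $w$, controlled output $z$ and measurement $y$. The saturation acts componentwise, with limits normalized to one. Put $\dz(u)=u-\sat(u)$ and $\mathcal W_s=\{w:\|w\|_2\le s\}$.

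A \emph{hybrid controller} is a finite-dimensional system
\[
\dot x_c=f_\sigma(x_c,y),\qquad u=g_\sigma(x_c,y),\qquad x_c^+=R_{ij}(x_c)\ \text{ at a switch from $i$ to $j$},
\]
whose maps are locally Lipschitz, vanish at the origin and are differentiable there. Let $x_{cl}$ denote the full closed-loop state. The controller \emph{globally stabilizes} the plant if, for $w=0$, the origin is globally asymptotically stable and locally exponentially stable, both uniformly over $\cS$.

A \emph{linear controller} is the special case
\begin{equation}\label{lin}
\dot x_c=A_{c,\sigma}x_c+B_{c,\sigma}y,\qquad u=C_{c,\sigma}x_c+D_{c,\sigma}y,\qquad x_c^+=\Delta_{ij}x_c .
\end{equation}
Adding a term $E_{c,\sigma}\dz(u)$ to $\dot x_c$ gives a \emph{deadzone controller}. This is the architecture of \cite{WY}, with free order and without an algebraic loop. The second condition of the paper concerns only the unconstrained problem.
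\begin{description}
\item[(L)] For some linear controller, the closed loop with $\sat(u)$ replaced by $u$ has transition matrices of norm at most $ce^{-\alpha(t-\tau)}$ for all $\sigma\in\cS$ and $t\ge\tau\ge0$.
\end{description}
Condition (L) holds for large $\tau_a$ whenever all modes are stabilizable and detectable \cite{HM}. It is also certified by the LMIs of \cite{YW} or \cite{WY}, with decay rate $\lambda_0$ and jump factor $\mu$, when $\tau_a>\ln\mu/\lambda_0$.

\subsection{Global synthesis condition}

Suppose that (L) and (P) hold. The proposed controller is constructed as follows.
\begin{itemize}
\item Choose any controller \eqref{lin} that satisfies (L).
\item Choose coordinates as in Lemma~\ref{lem:tri}, and partition $\xi\in\R^n$ into the corresponding blocks $\xi_1,\dots,\xi_d$. For $\varepsilon>0$ and $\rho_k\ge1$, define $\phi=(\phi_1,\dots,\phi_d)$ by
\begin{equation}\label{phi}
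\phi_k(\xi)=\frac{\varepsilon\,\xi_k}{\max\{\rho_k,|\xi_k|\}} .
\end{equation}
\item Form the controller
\begin{equation}\label{aw}
\begin{aligned}
\dot x_c&=A_{c,\sigma}x_c+B_{c,\sigma}(y-C_{2,\sigma}\xi),&\qquad x_c^+&=\Delta_{ij}x_c,\\
\dot\xi&=A_\sigma\xi-B_{2,\sigma}\dz(u)-\phi(\xi),&\xi^+&=\xi,\\
u&=C_{c,\sigma}x_c+D_{c,\sigma}(y-C_{2,\sigma}\xi).
\end{aligned}
\end{equation}
\end{itemize}

\begin{theorem}\label{thm:main}
For fixed $N_0$ and $\tau_a$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] Some hybrid controller globally stabilizes \eqref{plant}.
\item[(b)] For all $r,s>0$, some deadzone controller makes the origin locally exponentially stable, uniformly over $\cS$, and gives $x_{cl}(t)\to0$ whenever $|x_{cl}(0)|\le r$, $w\in\mathcal W_s$ and $\sigma\in\cS$.
\item[(c)] Conditions {\rm(L)} and {\rm(P)} hold.
\end{enumerate}
Under {\rm(c)}, the controller \eqref{aw} with $\rho_k=1$ and sufficiently small $\varepsilon$ globally stabilizes \eqref{plant}. Put $p=2^{d-1}$ and $m=|x_{cl}(0)|+\|w\|_2^2$. For every initial state, every $w\in\cL_2$ and every $\sigma\in\cS$, we have $x_{cl}(t)\to0$ and
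\begin{align}
\|x_{cl}\|_\infty&\le c\,(\|w\|_2+m+m^p),\label{peak}\\
\|z\|_2&\le c\,(\|w\|_2+m+m^{3p/2}).\label{gain}
\end{align}
If $w=0$, then also
\begin{equation}\label{settle}
|x_{cl}(t)|\le ce^{-\alpha(t-T)}\qquad\text{for } t\ge T:=c\,(1+m^p).
\end{equation}
A controller for {\rm(b)}, with finite $\cL_2$ gain on $\mathcal W_s$, is obtained from \eqref{aw} by taking $\phi_k=\varepsilon\xi_k/\rho_k$ with suitable $\rho_k$.
\end{theorem}

In particular, \eqref{gain} bounds the unweighted $\cL_2$ gain on $\mathcal W_s$, from rest, by $c(1+s^{3p-1})$.

\begin{proof}
\emph{Necessity.} Assume (a) or (b), and take $w=0$. For fixed $\sigma$ and $t$, the map $x_{cl}(0)\mapsto x_{cl}(t)$ is a finite composition of flows and resets. It is differentiable at the origin, and its derivative is the transition matrix of the linearized loop. The local estimate $|x_{cl}(t)|\le ce^{-\alpha t}|x_{cl}(0)|$ passes to this derivative. Since $\sat$ is the identity near zero and $\cS$ is shift invariant, the linearized controller satisfies (L).

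If (P) fails, there are a $T$-periodic $\sigma\in\cS$ and a complex vector $q\ne0$ with $q^*\Phi_\sigma(T,0)=\lambda q^*$ and $|\lambda|>1$. For every input,
\[
|q^*x((l+1)T)-\lambda q^*x(lT)|\le b\qquad(l=0,1,\dots),
\]
where $b$ depends only on the plant, $q$ and $\sigma$. Hence $x$ is unbounded whenever $|q^*x(0)|>b/(|\lambda|-1)$. This contradicts (a), and it contradicts (b) for large $r$.

\emph{Sufficiency.} Assume (c). The closed-loop vector fields of \eqref{plant} and \eqref{aw} are globally Lipschitz, so solutions are unique and complete. We proceed in four steps.

\emph{Step 1: the deadzone signal is integrable.} Put $\eta=x-\xi$ and $\chi=(\eta,x_c)$. Since $\sat(u)+\dz(u)=u$,
\begin{equation}\label{eta}
\dot\eta=A_\sigma\eta+B_{1,\sigma}w+B_{2,\sigma}u+\phi(\xi),\qquad
y-C_{2,\sigma}\xi=C_{2,\sigma}\eta+D_{21,\sigma}w .
\end{equation}
Thus $\chi$ obeys the \emph{unsaturated} closed-loop equations, with $\phi(\xi)$ as an extra input. By (L),
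\begin{equation}\label{chi}
|\chi(t)|\le ce^{-\alpha t}|\chi(0)|+c\int_0^te^{-\alpha(t-\tau)}\big(|w|+|\phi(\xi)|\big)\,d\tau .
\end{equation}
Split $u=u^0+u^w+u^\phi$ into the responses to $\chi(0)$, $w$ and $\phi(\xi)$. Then
\[
|u^0(t)|\le ce^{-\alpha t}|x_{cl}(0)|,\qquad\|u^w\|_2\le c\|w\|_2,\qquad\|u^\phi\|_\infty\le c\sup|\phi| .
\]
Since $|\phi|\le\varepsilon\sqrt d$, we can fix $\varepsilon$, independently of the $\rho_k$, so that $\|u^\phi\|_\infty\le\frac12$. For each component $j$,
\[
|\dz(u_j)|\le|u_j^0|+\max\{|u_j^w|-\tfrac12,0\}\le|u_j^0|+\tfrac12|u_j^w|^2 .
\]
Consequently
\begin{equation}\label{dz}
\|\dz(u)\|_1\le cm .
\end{equation}

\emph{Step 2: the compensator state.} The block $\xi_k$ satisfies the equation of Lemma~\ref{lem:leak}, with $F=A_\sigma^{kk}$ and
\[
v=v_k:=\sum_{l>k}A_\sigma^{kl}\xi_l-(B_{2,\sigma}\dz(u))_k .
\]
Put $m_k=|\xi_k(0)|+\|v_k\|_1$. Applying the lemma for $k=d,\dots,1$ in turn, and using \eqref{dz}, gives $\xi\to0$ and
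\begin{equation}\label{rec}
m_k\le cm+c\sum_{l>k}m_l\max\{\rho_l,Mm_l\}.
\end{equation}
Now let all $\rho_k=1$. Downward induction yields $m_k\le c(m+m^{2^{d-k}})$. Hence
\[
\|\xi\|_\infty\le c(m+m^p),\qquad\|\xi\|_1\le c(m+m^{2p}),\qquad\|\xi\|_2\le c(m+m^{3p/2}),
\]
where the last bound uses $\|\xi\|_2^2\le\|\xi\|_\infty\|\xi\|_1$. Insert these bounds and $|\phi(\xi)|\le\varepsilon|\xi|$ into \eqref{chi}. Since $x=\eta+\xi$ and $|\sat(u)|\le|u|\le c(|\chi|+|w|)$, we obtain \eqref{peak}, \eqref{gain} and $x_{cl}\to0$.

\emph{Step 3: stability and settling time.} Let $w=0$. If $\dz(u)=0$ and $|\xi|\le1$, then $\dot\xi=(A_\sigma-\varepsilon I)\xi$. By Lemma~\ref{lem:tri}, this linear system has transition matrices bounded by $c_1e^{-\varepsilon(t-\tau)/2}$, with $c_1\ge1$. Near the origin the closed loop is therefore a cascade of two uniformly exponentially stable linear systems. This proves local exponential stability.

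For $t\ge T_0:=c(1+m)$, Step 1 gives $|u^0|\le\frac12$, so $\dz(u)=0$. By \eqref{chi}, we also have $|\chi(t)|\le c$ for these $t$. Put $\delta=1/(2c_1)$. The last bound of Lemma~\ref{lem:leak} shows that $\{t:|\xi(t)|>\delta\}$ has measure at most $c\sum_km_k\le c(m+m^p)$. Hence $|\xi(T_1)|\le\delta$ for some $T_1$ with $T_0\le T_1\le c(1+m^p)$. From $T_1$ onward, $|\xi|$ remains below one and decays exponentially. By \eqref{eta} and (L), so does $\chi$. This proves \eqref{settle}, which together with \eqref{peak} gives (a).

\emph{Step 4: the deadzone controller.} Fix $r$ and $s$, so that $m\le r+s^2$. The bound on $m_k$ obtained from \eqref{rec} depends only on $r$, $s$ and $\rho_{k+1},\dots,\rho_d$. We can therefore choose $\rho_d,\dots,\rho_1$ successively so that $Mm_k\le\rho_k$ on all trajectories under consideration. On these trajectories $|\xi_k|\le\rho_k$, so $\phi_k=\varepsilon\xi_k/\rho_k$. They are thus also the trajectories produced by the linear leakage, for which \eqref{aw} is a deadzone controller.

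Now \eqref{rec} gives $m_k\le c_{r,s}m$. The argument of Step 2 yields $x_{cl}\to0$ and
\[
\|z\|_2\le c_{r,s}(\|w\|_2+m)\le c_{r,s}(1+s)\big(|x_{cl}(0)|+\|w\|_2\big).
\]
Near the origin the loop is again a stable cascade, because the $k$th diagonal block of the $\xi$-equation decays at rate $\varepsilon/\rho_k$. This proves (b).
\end{proof}

\begin{remark}
If $\xi(0)=0$ and the unconstrained loop keeps $u$ within the saturation limits, then $\xi\equiv0$ by uniqueness. The performance of the linear design is then reproduced exactly. The global controller requires no knowledge of $M$, since $\varepsilon$ is determined by the linear loop and $d$. The proofs of Lemma~\ref{lem:tri} and Theorem~\ref{thm:main} also apply to arbitrary switching, with any $h>0$.
\end{remark}

\begin{remark}
Subexponential open-loop growth is not sufficient for general classes of signals. Take $\dot x=a(t)x+\sat(u)$, where $a(t)\in\{-1,1\}$ is constant on unit intervals and $\int_0^ta=\sqrt t+O(1)$. The free motion grows by at most $ce^{\sqrt{t-\tau}}$ on $[\tau,t]$, and $u=-2x$ stabilizes the unsaturated system. Yet $\int_0^\infty e^{-\sqrt t}dt<\infty$, so large initial states escape under every input. Lemma~\ref{lem:tri} excludes such intermediate growth for a full ADT class.
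\end{remark}

\subsection{Exponentially unstable plants}

Let $w=0$. A \emph{strategy} assigns to each $\sigma\in\cS$ a measurable input within the saturation limits. It must be causal: signals that agree on $[0,t)$ receive inputs that agree almost everywhere on $[0,t)$. At a fixed initial state, every causal controller generates a strategy, whatever it measures. The \emph{null controllable region} $\cC$ consists of the initial states for which some strategy gives $x(t)\to0$ for all $\sigma\in\cS$.

Let $\cV$ be the largest common invariant subspace of the $A_i$ on which (P) holds. It exists because the sum of two such subspaces is another one. Let $\pi:\R^n\to\R^n/\cV$ be the projection, and give the quotient its Euclidean norm.

\begin{theorem}\label{thm:cyl}
Assume {\rm(L)}. Then $\cC=\pi^{-1}(\bar\cC)$, where $\bar\cC$ is the null controllable region of the quotient plant. The set $\bar\cC$ is a bounded, convex, symmetric neighborhood of the origin in $\R^n/\cV$.
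\end{theorem}

\begin{proof}
Null controllable regions are convex and symmetric, by linearity. By (L), $\cC$ contains a ball about the origin. Clearly $\pi(\cC)\subset\bar\cC$, so $\bar\cC$ is a neighborhood of the origin.

Let $x(0)\in\cV$. Apply Lemma~\ref{lem:tri} on $\cV$, and define $\phi:\cV\to\cV$ by \eqref{phi}. Solve $\dot\xi=A_\sigma\xi-\phi(\xi)$ in $\cV$, with $\xi(0)=x(0)$. By Lemma~\ref{lem:leak}, applied block by block, $\xi\to0$. Drive the unsaturated loop \eqref{eta} by $\phi(\xi)$, starting from $\chi(0)=0$. For small $\varepsilon$ its input $u$ does not saturate, and $\chi\to0$. This input is causal, and it produces the plant trajectory $x=\eta+\xi\to0$. Hence $\cV\subset\cC$. By convexity, $\cC$ contains $\{x:|\pi x|\le\delta\}$ for some $\delta>0$.

If $\pi x(0)\in\bar\cC$, apply its quotient strategy until the first time that $|\pi x|\le\delta$. Then continue with a strategy for the state reached, which is legitimate because $\cS$ is shift invariant. This proves $\cC=\pi^{-1}(\bar\cC)$.

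It remains to prove boundedness when $\cV\ne\R^n$. In the quotient, the vectors with bounded $\cG$-orbit form a $\cG$-invariant subspace. By (G3) this subspace is invariant under all modes, and by (G2) it satisfies (P). Its preimage then satisfies (P) too, so the subspace is zero by maximality of $\cV$.

By compactness of the unit sphere, there are finitely many padded segments such that each quotient vector is expanded by a factor of at least three by one of them. Over any of these segments, the input changes the final state by at most some $b>0$. Whenever $|\pi x|\ge b$, one of the segments therefore at least doubles $|\pi x|$, whatever the input. Against a given strategy, select such segments successively. By causality, later choices do not alter earlier states. The concatenation is admissible and makes $\pi x$ unbounded. Thus $\bar\cC$ lies in the ball of radius $b$.
\end{proof}

\subsection{The role of the dwell time}

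For modes built from integrators and oscillators, Theorem~\ref{thm:main} reduces to linear algebra. Let $\mathfrak g$ be the real Lie algebra generated by $A_1,\dots,A_N$. Lie-algebraic tests for open-loop stability were developed in \cite{AL}. Here a condition of this kind is both necessary and sufficient for stabilization.

\begin{theorem}\label{thm:lie}
Suppose that each $(A_i,B_{2,i},C_{2,i})$ is controllable and observable, and that all eigenvalues of each $A_i$ lie on the imaginary axis. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The plant is globally stabilizable for some $(N_0,\tau_a)$.
\item[(ii)] The plant is globally stabilizable for every $(N_0,\tau_a)$.
\item[(iii)] $\tr(X^2)\le0$ for all $X\in\mathfrak g$.
\end{enumerate}
\end{theorem}

To check (iii), compute a basis $\{X_l\}$ of $\mathfrak g$ by taking commutators, and test whether the matrix $[\tr(X_kX_l)]$ is negative semidefinite.

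\begin{proof}
Clearly (ii) implies (i). Assume (i), and fix a diagonal block in the form given by Lemma~\ref{lem:tri}. Each $A_i^{kk}$ has imaginary spectrum and a bounded forward exponential, so it is diagonalizable over $\mathbb C$. Hence $e^{A_i^{kk}T_l}\to I$ along some sequence $T_l\to\infty$. Every finite product of matrices $e^{A_i^{kk}t}$, $t\in\R$, is therefore a limit of products with all durations larger than $\tau_a$. By \eqref{blocks}, the group of these products is bounded, so it preserves an inner product. In suitable bases, all diagonal blocks of every $X\in\mathfrak g$ are then skew-symmetric. This gives (iii).

Assume (iii). Take a Levi decomposition $\mathfrak g=\mathfrak r+\mathfrak s$, with radical $\mathfrak r$ and semisimple part $\mathfrak s$. We use three standard facts \cite{Bou,Kna}.
\begin{itemize}
\item The trace form of a faithful representation of $\mathfrak s$ is nondegenerate.
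\item If $\mathfrak s$ has a definite invariant form, every connected Lie group with Lie algebra $\mathfrak s$ is compact.
\item The ideal $[\mathfrak g,\mathfrak r]$ acts as zero in each finite-dimensional irreducible representation of $\mathfrak g$.
\end{itemize}
By (iii) and the first two facts, $\mathfrak s$ generates a compact group in every finite-dimensional representation.

Choose a triangular form with irreducible diagonal blocks. On each block, the image of $\mathfrak r$ commutes with the image of $\mathfrak g$. By Schur's lemma, it generates with $I$ a field isomorphic to $\R$ or $\mathbb C$. Its elements are traceless, since the blocks of the $A_i$ and all commutators are traceless. So the image of $\mathfrak r$ is zero or consists of the real multiples of one matrix with square $-I$. It generates a compact group that commutes with the group generated by $\mathfrak s$. All transition matrices of the block lie in the product of these two groups. Thus (P) holds for every $(N_0,\tau_a)$.

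For (L), we use the overshoot estimate of \cite{CGLW}. For a controllable pair $(A,B)$ there are $c,\kappa\ge1$ such that, for each $\beta\ge1$, some $K$ gives $\|e^{(A+BK)t}\|\le c\beta^\kappa e^{-\beta t}$. Apply this in every mode. The transition matrix over an interval of length $t$ then has norm at most
\[
(c\beta^\kappa)^{N_0+1+t/\tau_a}e^{-\beta t},
\]
which decays exponentially when $\beta$ is large. The dual estimate gives an observer, and the observer-based controller satisfies (L). Theorem~\ref{thm:main} now gives (ii).
\end{proof}

\begin{remark}
No finite test covers all plants. From two rational matrices, Shevchenko, Liu and Liu \cite[Theorem 3.3 and its proof]{SLL} construct three rational modes with the following property. If the joint spectral radius of the pair is at most one, all solutions grow subexponentially. Otherwise there are exponentially unstable periodic signals with arbitrarily long dwell times. Which case occurs is undecidable \cite{BT}. Taking $B_{2,i}=C_{2,i}=I$ in Theorem~\ref{thm:main} shows that global stabilizability is undecidable for each fixed $(N_0,\tau_a)$.
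\end{remark}

When (P) fails for every dwell time, one may still ask how slow the switching must be to stabilize a given ball. If some mode has an open right half-plane eigenvalue, the necessity argument of Theorem~\ref{thm:main}, applied to a constant signal, bounds the radius independently of $\tau_a$. In the remaining case the radius can be made arbitrarily large.

\begin{theorem}\label{thm:slow}
Suppose that all modes are stabilizable and detectable and have no eigenvalue in the open right half-plane. Let $\nu\ge1$ bound the sizes of their Jordan blocks on the imaginary axis. Fix $N_0$ and let $w=0$. There are a single hybrid controller and a constant $c$ with the following property. Whenever $r\ge1$ and
\begin{equation}\label{law}
\tau_a\ge c\,r^{\nu^{N_0}},
\end{equation}
the origin is locally exponentially stable, uniformly over $\cS(N_0,\tau_a)$, and $x_{cl}(t)\to0$ for all $|x_{cl}(0)|\le r$ and all $\sigma\in\cS(N_0,\tau_a)$.
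\end{theorem}

\begin{proof}
Choose a linear controller satisfying (L) on $\cS(N_0,\tau_0)$ for some $\tau_0$. The same constants serve for all $\tau_a\ge\tau_0$. In \eqref{aw}, replace $\phi$ by the mode-dependent maps given by Lemma~\ref{lem:kor}, small enough that $\|u^\phi\|_\infty\le\frac12$. Increase $\tau_0$ so that the Hurwitz family $A_i-\Lambda_i$ is also uniformly exponentially stable on $\cS(N_0,\tau_0)$ \cite{HM}.

Local exponential stability follows as in Step 3 above. There is also $\delta>0$ such that $x_{cl}\to0$ provided that, at some time, $|\xi|\le\delta$ and $\dz(u)$ vanishes from then on.

Put $v=-B_{2,\sigma}\dz(u)$. By Step 1, there is $r_0=cr\ge1$ such that $|\xi(0)|\le r_0$, $\|v\|_1\le r_0$, and $v(t)=0$ for $t\ge r_0$. Let $c_2$ be a common constant in Lemma~\ref{lem:kor} for all modes, and define $r_{k+1}=c_2r_k^\nu$. Put $t_0=0$, and put $t_{k+1}=\infty$ if $t_k$ is the last switching time. By induction, $|\xi(t_k)|\le r_k$, and the lemma applies on $[t_k,t_{k+1})$ with $\rho=r_k$.

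If $t_{k+1}-t_k\ge c_2r_k$ for some $k\le N_0$, then $|\xi|\le\delta$ at time $t_k+c_2r_k\ge r_0$, and convergence follows. Otherwise
\[
t_{N_0+1}-t_1<c_2\sum_{k=1}^{N_0}r_k\le c_3r^{\nu^{N_0}} .
\]
But \eqref{adt} requires $t_{N_0+1}-t_1\ge\tau_a$. Taking $c=\max\{\tau_0,c_3\}$ in \eqref{law} excludes this case.
\end{proof}

\section{Illustrating Examples}\label{sec:ex}

The lower bounds in this section hold for every causal controller, including those that know the full state. Each switching time is selected from the trajectory observed so far. By causality, this defines one fixed signal for each controller.

\subsection{Optimality of the exponents in Theorem~\ref{thm:main}}

Let $n\ge2$, $\sigma\in\{1,2\}$, $u\in\R^n$, $y=x$ and $z=x_1$. Consider
\[
\dot x_n=w+\sat(u_n),\qquad
\dot x_k=\begin{cases}x_{k+1}+\sat(u_k),&k\equiv\sigma\pmod 2,\\ \sat(u_k),&\text{otherwise},\end{cases}\qquad k<n .
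\]
Each mode is a collection of uncoupled single and double integrators. Both matrices $A_i$ are strictly upper triangular, so (P) holds with $d=n$. The feedback $u=-(A_\sigma+I)y$ gives (L).

Suppose that $|x_{k+1}(a)|\ge\rho\ge32$ and that $w=0$ after time $a$. Hold the mode $\sigma\equiv k\pmod2$. In this mode $|\dot x_{k+1}|\le1$. On $[a,a+\rho/2]$, the coordinate $x_{k+1}$ therefore keeps its sign and has magnitude at least $\rho/2$. So $\dot x_k$ keeps its sign and has magnitude at least $\rho/4$. It follows that $|x_k|\ge\rho^2/32$ at one of the two times $a+\rho/4$ and $a+\rho/2$. Switch at the first such time.

Start from $x(0)=re_n$ with $r\ge\max\{32,4\tau_a\}$, and repeat this step for $k=n-1,\dots,1$. All dwell times are at least $\tau_a$, so the signal is admissible. At the last switch,
\[
|x_1|\ge\bar r:=32\,(r/32)^p,\qquad p=2^{n-1}.
\]
Now remain in mode 2, where $|\dot x_1|\le1$. Then $|x_1|\ge\bar r/2$ for another $\bar r/2$ units of time. Thus the peak is at least $\bar r$, the settling time is at least $\bar r/2$, and $\|z\|_2^2\ge\bar r^3/8$.

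From rest, the pulse $w=2$ on $[0,s^2/4]$ belongs to $\mathcal W_s$ and forces $x_n\ge s^2/4$. The same construction then shows that the $\cL_2$ gain on $\mathcal W_s$ is at least $cs^{3p-1}$ for large $s$. Hence the exponents in \eqref{peak}--\eqref{settle} cannot be lowered. For comparison, without switching, Lemma~\ref{lem:kor} gives a peak $O(r^n)$ and a settling time $O(r)$.

\subsection{Optimality of the dwell time in Theorem~\ref{thm:slow}}

Let $n=\nu\ge2$ and $w=0$, and let $J$ be the upper shift. Consider the two single-input integrator chains
\[
(A_1,B_{2,1},C_{2,1})=(J,e_\nu,e_1^T),\qquad(A_2,B_{2,2},C_{2,2})=(J^T,e_1,e_\nu^T).
\]
Each is controllable, observable and globally stabilizable by itself. However, $\tr((A_1+A_2)^2)=2(\nu-1)>0$. By Theorem~\ref{thm:lie}, no ADT permits global stabilization of the pair.

In mode 1, suppose that $|x_\nu(a)|\ge\rho$. Then $x_1^{(\nu-1)}=x_\nu$ keeps its sign and has magnitude at least $\rho/2$ on $[a,a+\rho/2]$. Take $\nu$ equally spaced points spanning $[a+\rho/4,a+\rho/2]$. The $(\nu-1)$st difference of $x_1$ at these points has magnitude at least $(\rho/2)\big(\rho/(4(\nu-1))\big)^{\nu-1}$. Its coefficients have absolute sum $2^{\nu-1}$. So at one of these points
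\[
|x_1|\ge\kappa\rho^\nu,\qquad\kappa=\tfrac12\big(8(\nu-1)\big)^{1-\nu}.
\]
Switch at the first such point. Mode 2 is the same system with the coordinates reversed, so the step can be repeated indefinitely.

Start from $x(0)=re_\nu$, and put $r_0=r$ and $r_{k+1}=\kappa r_k^\nu$. For large $r$, the sequence $r_k$ increases to infinity. The constructed signal satisfies $|x(t_k)|\ge r_k$ and $t_{k+1}-t_k\ge r_k/4$. If
\[
\tau_a\le r_{N_0}/4=c\,r^{\nu^{N_0}},
\]
then at most $N_0-1$ gaps between switching times are shorter than $\tau_a$. Hence \eqref{adt} holds, while the state is unbounded. The exponent in \eqref{law} is therefore optimal. For two double integrators and $N_0=3$, the required ADT grows exactly like $r^8$, up to constant factors.

For $\nu=1$, take the oscillators
\[
A_1=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
A_2=\begin{bmatrix}0&2\\-1/2&0\end{bmatrix},\qquad B_{2,i}=e_2,\quad C_{2,i}=e_1^T .
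\]
Alternate the modes with a dwell time $T\in[\tau_a,\tau_a+2\pi]$ congruent to $\pi/2$ modulo $2\pi$. The one-period transition matrix is $A_2A_1={\rm diag}(-2,-1/2)$, and the input contributes at most $cT$ per period. Every state with $|x_1(0)|>c(1+\tau_a)$ escapes. The linear growth in \eqref{law} is thus necessary in this case as well.

\section{Conclusions}\label{sec:con}

For ADT switched plants with a measured mode, saturation adds exactly one obstruction to global output-feedback stabilization: exponential open-loop instability under an admissible periodic signal. In its absence, an internal model with a bounded leakage makes any linear stabilizer global, and its linear version solves the semi-global problem within the deadzone-and-reset architecture. In its presence, a linearly stabilizable plant has a null controllable region that is bounded transversally to a common invariant subspace.

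The examples show that switching changes the quantitative theory substantially. Peaking exponents can double with each additional state, and the exponent of the required dwell time can grow geometrically with the chatter bound. The results assume an exact model and immediate knowledge of the mode. Delayed mode detection, and attaining the whole region of Theorem~\ref{thm:cyl} by output feedback, are not addressed here.

\end{document}
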